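# A Short Proof of Limit Theorems for Stochastic Approximation Algorithms With Bounded Noise and Diagonalizable Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multidimensional stochastic approximation algorithm with bounded noise and random steps of order $1/n$. It is assumed to converge to an attracting zero of a smooth drift with diagonalizable Jacobian, and its steps satisfy Renlund's rate condition. We prove that it is almost surely the sum of an explicit finite expansion, a weighted sum of martingale differences and an error $o(n^{-1/2})$. The proof is one subtraction followed by one induction. The main results (Theorems 2–5) of *Limit Theorems for Stochastic Approximations Algorithms With Application to General Urn Models* follow, with corrections to the centring and to a degenerate critical case that we justify by examples. The fluctuation theorem needs no spectral gap condition.

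## 1 Introduction

### 1.1 The Stochastic Approximation Algorithms

Robbins and Monro [RM51] proposed to locate a zero of a function $h$ by taking small steps along noisy observations of $h$. Asymptotic normality of the error goes back to Chung [Chu54], Sacks [Sac58] and Fabian [Fab68]. When the zero is only weakly attracting, random terms larger than $n^{-1/2}$ appear. Major and Révész [MR73] studied them in dimension one, where Maulik, Roy and Sadhukhan [MRS24] give the expansion with recursive coefficients. In several dimensions, Zhang [Zha16] treats all spectral regimes for steps $1/n$, and finds the leading term in the weakly attracting one.

Renlund [Ren11] allows random steps in dimension one. The paper [S], whose main results we reprove, uses the following vector form of his definition.

**Definition 1.** A *stochastic approximation algorithm* (SAA) is a process $(Z_n)$ in $[0,1]^d$ such that
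$$Z_n=Z_{n-1}+\frac1{\gamma_n}\big(h(Z_{n-1})+Y_n\big),$$
where $h:\mathbb R^d\to\mathbb R^d$, the sequences $Z_n,Y_n,\gamma_n$ are adapted to a filtration $(\mathcal F_n)$, and, for positive constants $c_\ell,c_u,K$,
$$\frac{c_\ell}n\le\frac1{\gamma_n}\le\frac{c_u}n,\qquad \|Y_n\|_2\le K,\qquad \|h(Z_n)\|_2\le K,\qquad \big\|\mathbb E(Y_n/\gamma_n\mid\mathcal F_{n-1})\big\|_2\le \frac K{n^2}.$$

### 1.2 Urn Models Viewed as Stochastic Approximation Algorithms

In an urn model, $Z_n$ is the vector of colour proportions and $\gamma_n$ is the number of balls; see [LP13, LMS16]. This is why random steps are allowed. The drift is affine for a balanced urn with one draw, and it is in general a nonlinear polynomial when several balls are drawn together. For balanced urns with one draw, Müller [Mül16] proved central limit theorems with a random centring.

### 1.3 Main Assumptions

We keep the labels of [S]. Let $\Theta$ be a zero of $h$ and let $\gamma>0$ be a constant.

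**(A2)** $h$ is smooth near $\Theta$. The matrix $\Gamma=-\nabla h(\Theta)/\gamma$ is diagonalizable over $\mathbb C$, and its eigenvalues have positive real parts.

**(A3)** Almost surely, $Z_n\to\Theta$ and $n/\gamma_n=1/\gamma+O(\|Z_n-\Theta\|_2+1/n)$.

**(A5)** $\mathbb E(Y_nY_n^\top\mid\mathcal F_{n-1})$ converges in probability to a deterministic matrix $\Sigma_Y$.

Diagonalizability is a standing assumption of [S]. We need neither its uniqueness assumption (A1) nor its Lindeberg assumption (A4). The sign of $\Gamma$ and the quotient $Y_n/\gamma_n$ in Definition 1 are those used in the proofs of [S], in its equations (16) and (13).

### 1.4 Notations

Constants in almost sure $O(\cdot)$ estimates may depend on the sample point. Put
$$z_n=Z_n-\Theta,\qquad a_n=\frac\gamma{\gamma_n},\qquad f(z)=\frac{h(\Theta+z)}\gamma,\qquad \xi_n=\frac{nY_n}{\gamma_n}-\mathbb E\Big(\frac{nY_n}{\gamma_n}\,\Big|\,\mathcal F_{n-1}\Big).$$
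The $\xi_n$ are uniformly bounded martingale differences. Since $z_n-z_{n-1}=O(1/n)$, we have
$$z_n=z_{n-1}+a_nf(z_{n-1})+\frac{\xi_n}n+O(n^{-2}),\qquad na_n=1+O(\|z_{n-1}\|_2+1/n).\tag{1}$$

**The spectrum.** Let $V_1,\dots,V_d$ be a basis of eigenvectors of $\Gamma$, closed under complex conjugation, with eigenvalues $\lambda_1,\dots,\lambda_d$. (These are the $\lambda_j/\gamma$ of [S].) Let $P$ be the matrix with columns $V_j$. We write $x=\sum_jx^{(j)}V_j$ and use the norm $|x|=\max_j|x^{(j)}|$. Near $0$,
$$f(x)-f(y)=-\Gamma(x-y)+O\big((|x|+|y|)\,|x-y|\big).\tag{2}$$

An index $j$ is *slow*, *critical* or *fast* according as $\operatorname{Re}\lambda_j$ is less than, equal to or greater than $1/2$. Let $\rho=\min_j\operatorname{Re}\lambda_j$. If there are slow indices, let $\sigma$ be the largest $\operatorname{Re}\lambda_j$ among them. The projection $\Pi$ sets the critical coordinates to zero, so $\Pi=I$ when there are none.

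**The covariances.** Put $B=\gamma^{-2}P^{-1}\Sigma_Y(P^{-1})^\top$, where $\top$ is transposition without conjugation, and
$$\Sigma_{ij}=\begin{cases}B_{ij}/(\lambda_i+\lambda_j-1)&i,j\text{ fast},\\ B_{ij}/(1-\lambda_i-\lambda_j)&i,j\text{ slow},\\0&\text{otherwise},\end{cases}\qquad
\Sigma^c_{ij}=\begin{cases}B_{ij}&i\text{ critical and }\lambda_j=\bar\lambda_i,\\0&\text{otherwise}.\end{cases}$$

**The noise term.** Define $U_n$ by $U_n^{(j)}=\sum_{k\ge1}g^j_{nk}\,\xi_k^{(j)}$, where
$$g^j_{nk}=n^{-\lambda_j}k^{\lambda_j-1}\times\begin{cases}\mathbf 1_{k\le n}&j\text{ fast or critical},\\-\mathbf 1_{k>n}&j\text{ slow}.\end{cases}$$

**The coefficients.** For a nonzero multi-index $m\in\mathbb N^d$, write $|m|=\sum_j m_j$, $m\cdot\lambda=\sum_j m_j\lambda_j$ and $x^m=\prod_j(x^{(j)})^{m_j}$. We define deterministic $\mathbb C^d$-valued polynomials $c_m(t)$ by induction on $|m|$. If $x^m=x^{(j)}$, then $c_m=V_j$. If $|m|\ge2$, then
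$$c_m'+(\Gamma-m\cdot\lambda)\,c_m=q_m,\tag{3}$$
where $q_m$ is the coefficient of $x^m$ in the formal series
$$\sum_{\ell\ge2}\frac1{\ell!}D^\ell f(0)(C,\dots,C),\qquad C=\sum_kc_kx^k.$$
Only the $c_k$ with $k\le m$ coordinatewise and $k\ne m$ enter $q_m$.

Each coordinate of (3) has the form $c'+\mu c=q$ with $q$ a polynomial. It has exactly one polynomial solution if $\mu\neq0$. If $\mu=0$, we take the solution with $c(0)=0$.

### 1.5 Aim of the Paper

Our aim is a single short argument for all spectral regimes. Subtracting $U_n$ turns (1), along each sample path, into Euler's scheme for $x'=f(x)$ with a negligible error. We match this scheme with a series solution of the differential equation by adjusting one vector finitely many times.

The proofs in [S] use Chung's lemma, Egorov's theorem, eigenvalue perturbation, mean square bounds, and asymptotics of matrix products and zeta sums. The more economical proofs in [Zha16] use products of random matrices and Abel summation, with a separate argument for each regime. None of these tools is needed here.

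The ingredients are classical:

- Comparison with a linear recursion driven by the same noise appears in [Fab68, Pel98, Ren11].
- Tail sums are used for the slow coordinates in [Mül16] and [S].
- Measuring time by the sum of the steps belongs to the ODE method [Ben99].
- The series defined by (3) goes back to Lyapunov, Poincaré and Dulac. Our induction is a discrete relative of the one used for decaying solutions of differential equations in [FS87, CH19].

Our contribution is to combine them into the decomposition of Theorem 1.

### 1.6 Organization of the Paper

Section 2 states the results and Section 3 applies them to an urn. Section 4 contains three lemmas, and Section 5 proves the theorems. Section 6 gives the examples behind the corrections to [S].

## 2 Main Results

**Theorem 1.** *Let $(Z_n)$ be an SAA satisfying (A2) and (A3). The series in*
$$\tau_n=\ln n-\sum_{k>n}\Big(\frac\gamma{\gamma_k}-\frac1k\Big)$$
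*converges almost surely. There are a constant $\varepsilon>0$ and a random vector $W\in\mathbb R^d$ such that, almost surely,*
$$Z_n-\Theta=S_n+U_n+O(n^{-1/2-\varepsilon}),\qquad S_n=\sum_{m\neq0:\ \operatorname{Re}(m\cdot\lambda)\le1/2}c_m(\tau_n)\,W^me^{-(m\cdot\lambda)\tau_n}.$$

The three limit theorems below are read off from this formula.

**Theorem 2.** *Assume (A2), (A3), (A5) and $\rho\ge1/2$.*

1. *We have $\sqrt n\,\Pi(Z_n-\Theta)\xrightarrow{\mathcal D}\mathcal N(0,P\Sigma P^\top)$. Here $\Pi=I$ if $\rho>1/2$.*
2. *If $\rho=1/2$, then $\sqrt{n/\ln n}\,(Z_n-\Theta)\xrightarrow{\mathcal D}\mathcal N(0,P\Sigma^cP^\top)$.*

**Theorem 3.** *Assume (A2), (A3) and $\rho<1/2$. Put $r=1/2$ if $h$ is affine, and $r=\min(2\rho,1/2)$ otherwise. Almost surely,*
$$n^{\lambda_j}z_n^{(j)}\to W^{(j)}\ \text{ if }\operatorname{Re}\lambda_j<r,\qquad n^\beta z_n^{(j)}\to0\ \text{ if }\beta<r\le\operatorname{Re}\lambda_j.$$
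*In particular, if all indices are slow, and $h$ is affine or $\rho>\sigma/2$, then $e^{(\ln n)\Gamma}(Z_n-\Theta)\to W$ almost surely.*

**Theorem 4.** *Assume (A2), (A3) and (A5). Then*
$$\sqrt n\,\Pi\,(Z_n-\Theta-S_n)\xrightarrow{\mathcal D}\mathcal N(0,P\Sigma P^\top).$$
*The centring simplifies in the following cases.*

1. *If $h$ is affine, then $c_m=0$ for $|m|\ge2$.*
2. *If no index is critical and $\rho>\sigma/2$, the coefficients in $S_n$ are constant vectors, with $c_m=(\Gamma-m\cdot\lambda)^{-1}q_m$ for $|m|\ge2$.*
3. *If $\rho>1/4$, or if $n/\gamma_n=1/\gamma+O(1/n)$ almost surely, then $\tau_n$ may be replaced by $\ln n$.*

**Comparison with [S].** Theorems 2 and 3 correspond to the theorems with the same numbers in [S]. Theorem 4 covers its Theorems 4 and 5, without their condition $\rho>\sigma/2$. The printed statements of [S] are not all true, and ours differ from them in three respects.

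- **Critical coordinates.** [S] asserts a centred Gaussian limit at scale $\sqrt n$ also in critical coordinates whose limiting noise vanishes. This is false (Example 1), which is why $\Pi$ appears.
- **Coefficients.** [S] inserts only the leading term of $z_n$ into Taylor's formula. This loses terms larger than $n^{-1/2}$ (Example 2). The recursion (3) supplies all terms, in the fast coordinates as well as the slow ones.
- **Steps.** [S] accounts for the steps through sums of $1/\gamma_{k+1}-1/(\gamma k)$ over all $k$. Their effect in fact depends on $n$ (Example 3), and it is carried here by $\tau_n$.

## 3 Application to Urn Models

Consider a two-colour urn with $T_0\ge s$ balls. At step $n$ we sample $s$ balls, with or without replacement, and see $J_n$ white ones. We return them with $R_{J_n}$ new white balls and $L-R_{J_n}$ new black balls, where $L\ge1$ and $0\le R_k\le L$.

Let $p(x)$ and $v(x)$ be the mean and variance of $R_J$ when $J$ is binomial with parameters $(s,x)$. The law of $J_n$ given the past is within $O(1/n)$ of this binomial law at $x=Z_{n-1}$, where $Z_n$ is the proportion of white balls. Hence $(Z_n)$ is an SAA with
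$$\gamma_n=T_0+nL,\qquad h(x)=p(x)-Lx,\qquad Y_n=R_{J_n}-p(Z_{n-1}).$$

**Corollary.** *Suppose that $Z_n\to\theta$ almost surely, where $h(\theta)=0$ and $\lambda=-h'(\theta)/L>0$. If $\lambda\ne1/2$, then*
$$\sqrt n\Big(Z_n-\theta-\sum_{1\le k\le1/(2\lambda)}c_kW^kn^{-k\lambda}\Big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{v(\theta)}{L^2|2\lambda-1|}\Big),$$
*with constants $c_k$ given by (3). If $\lambda=1/2$, then $\sqrt{n/\ln n}\,(Z_n-\theta)\xrightarrow{\mathcal D}\mathcal N(0,v(\theta)/L^2)$.*

Indeed, the assumptions hold with $\gamma=L$ and $\Sigma_Y=v(\theta)$. Apply Theorem 2 if $\lambda\ge1/2$, and Theorem 4 with its items 2 and 3 if $\lambda<1/2$.

## 4 Preliminaries

Besides the convergence of $L^2$-bounded martingales, we use two standard results.

*Azuma's inequality* [Azu67]. If $D_k$ are real martingale differences with $|D_k|\le b_k$ for constants $b_k$, then
$$\mathbb P\Big(\Big|\sum_kD_k\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_kb_k^2}\Big).$$
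Infinite sums with $\sum_k b_k^2<\infty$ are covered by passing to the limit.

*The martingale central limit theorem* [HH80, Corollary 3.1]. For each $n$, let $(D_{nk})_{k\ge1}$ be martingale differences in $\mathbb R^d$ for $(\mathcal F_k)$, with $\sum_k\mathbb E|D_{nk}|^2<\infty$. Suppose that $\sup_k|D_{nk}|\le\epsilon_n$ for constants $\epsilon_n\to0$, and that $\sum_k\mathbb E(D_{nk}D_{nk}^\top\mid\mathcal F_{k-1})$ tends in probability to a constant matrix $A$. Then $\sum_kD_{nk}\xrightarrow{\mathcal D}\mathcal N(0,A)$. This form follows from the cited one by the Cramér–Wold device, after cutting each row where its tail has $L^2$ norm below $1/n$.

All the probability in our proof is in the first lemma.

**Lemma 1.** *Assume (A2) and (A3). The vector $U_n$ is well defined and real. Almost surely, $U_n=O(n^{-\alpha})$ for every $\alpha<1/2$, and*
$$U_n=U_{n-1}-\frac1n\Gamma U_{n-1}+\frac{\xi_n}n+O(n^{-2}).\tag{4}$$
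*If (A5) also holds, then $\sqrt n\,\Pi U_n\xrightarrow{\mathcal D}\mathcal N(0,P\Sigma P^\top)$ and $\sqrt{n/\ln n}\,U_n\xrightarrow{\mathcal D}\mathcal N(0,P\Sigma^cP^\top)$.*

*Proof.* The sum $\sum_k|g^j_{nk}|^2$ is $O(1/n)$ for noncritical $j$ and $O(\ln n/n)$ for critical $j$. So the series defining $U_n$ converge almost surely and in $L^2$. Conjugate eigenvectors receive conjugate coordinates, so $U_n$ is real.

Azuma's inequality, applied to real and imaginary parts, gives
$$\mathbb P(|U_n|>n^{-\alpha})\le4d\exp(-c\,n^{1-2\alpha}/\ln n)$$
for some $c>0$. The Borel–Cantelli lemma yields the almost sure bound. In every coordinate we have $U_n^{(j)}=(1-1/n)^{\lambda_j}U_{n-1}^{(j)}+\xi_n^{(j)}/n$, which gives (4).

Now assume (A5). Since $\xi_k-Y_k/\gamma\to0$ almost surely and all these vectors are uniformly bounded,
$$\mathbb E(\xi_k^{(i)}\xi_k^{(j)}\mid\mathcal F_{k-1})\to B_{ij}\quad\text{in }L^1.$$
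Multiply $g^j_{nk}$ by $\sqrt n$ for noncritical $j$, and by $\sqrt{n/\ln n}$ for critical $j$. The resulting weights tend to $0$ uniformly in $k$, and their $\ell^2$ norms are bounded. So, in the sum of conditional covariances, we may replace the expectations above by $B_{ij}$ at a cost $o(1)$ in $L^1$.

It remains to compute $n\sum_kg^i_{nk}g^j_{nk}$. With $\mu=\lambda_i+\lambda_j$, it equals

- $\frac1n\sum_{k\le n}(k/n)^{\mu-2}\to\int_0^1x^{\mu-2}dx=\frac1{\mu-1}$, if $i,j$ are fast;
- $\frac1n\sum_{k>n}(k/n)^{\mu-2}\to\int_1^\infty x^{\mu-2}dx=\frac1{1-\mu}$, if $i,j$ are slow;
- $0$, if one is fast and the other slow;
- $n^{1-\mu}\sum_{k\le n}k^{\mu-2}=\mathbf 1_{\mu=1}\ln n+O(1)$, if $i,j$ are critical.

Apply the central limit theorem to $\sqrt n\,\Pi U_n$ and to $\sqrt{n/\ln n}\,(I-\Pi)U_n$. The first limit shows that $\Pi U_n$ is negligible at the second scale. ∎

The next two lemmas are deterministic.

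**Lemma 2.** *Suppose that $a_n=O(1/n)$ and*
$$\tau_n=\ln n+o(1),\qquad\tau_n-\tau_{n-1}=a_n+O(n^{-2}).\tag{5}$$
*Let $b\in(0,1)$ differ from every $\operatorname{Re}\lambda_j$. If a bounded sequence in $\mathbb R^d$ satisfies $\Delta_n=(I-a_n\Gamma)\Delta_{n-1}+O(n^{-1-b})$, then $\Delta_n=e^{-\tau_n\Gamma}v+O(n^{-b})$ for some $v\in\mathbb R^d$.*

*Proof.* We have $1-a_n\lambda_j=e^{-\lambda_j(\tau_n-\tau_{n-1})}+O(n^{-2})$. Hence the sequence $e^{\lambda_j\tau_n}\Delta_n^{(j)}$ has increments $O(n^{\operatorname{Re}\lambda_j-b-1})$.

If $\operatorname{Re}\lambda_j<b$, it converges to a limit $v^{(j)}$ with error $O(n^{\operatorname{Re}\lambda_j-b})$. If $\operatorname{Re}\lambda_j>b$, it is $O(n^{\operatorname{Re}\lambda_j-b})$, and we put $v^{(j)}=0$. These choices respect conjugation, so $v$ is real. ∎

**Lemma 3.** *Let $0<\delta<\rho$ and $N\ge2$. For $w\in\mathbb R^d$, put*
$$X_w(t)=\sum_{1\le|m|<N}c_m(t)\,w^me^{-(m\cdot\lambda)t}.$$
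*This curve is real, and $X_w,X_w',X_w''$ are $O(e^{-\delta t})$ as $t\to\infty$. Moreover, for $v,w\in\mathbb R^d$,*
$$X_w'(t)=f(X_w(t))+O(e^{-N\delta t}),\tag{6}$$
$$X_{w+v}(t)-X_w(t)=e^{-t\Gamma}v+O\big(e^{-\delta t}\,|e^{-t\Gamma}v|\big).\tag{7}$$

*Proof.* The rule defining the $c_m$ respects conjugation, so $X_w$ is real. Any polynomial in $t$ times $e^{-(m\cdot\lambda)t}$ is $O(e^{-|m|\delta t})$, which gives the three bounds.

By (3),
$$X_w'+\Gamma X_w=\sum_{2\le|m|<N}q_m(t)\,w^me^{-(m\cdot\lambda)t}.$$
By Taylor's formula and the definition of $q_m$, the vector $f(X_w)+\Gamma X_w$ equals the same sum, up to finitely many terms with $|m|\ge N$ and a remainder $O(|X_w|^N)$. This proves (6).

Finally, $X_w(t)=x+Q_t(x)$ at $x=e^{-t\Gamma}w$, where $Q_t(x)=\sum_{2\le|m|<N}c_m(t)x^m$. On any ball of radius $O(e^{-\rho t})$ about $0$, the derivative of $Q_t$ is $O(e^{-\delta t})$. The mean value inequality gives (7). ∎

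## 5 Proof of Limit Theorems

### 5.1 Proof of Theorem 1

Fix $0<\delta<\min(\rho,1/2)$ such that no integer multiple of $\delta$ equals $1/2$ or any $\operatorname{Re}\lambda_j$. Let $N$ be the least integer with $N\delta>1/2$, and put $\alpha=(N-1)\delta$. Then
$$\delta\le\alpha<1/2<N\delta<1.$$
Fix a sample point at which (A3), (1) and the almost sure assertions of Lemma 1 hold.

**Step 1: subtracting the noise.** Put $y_n=z_n-U_n$, so that $y_n\to0$. Subtracting (4) from (1) gives
$$y_n-y_{n-1}-a_nf(y_{n-1})=a_n\big[f(z_{n-1})-f(y_{n-1})+\Gamma U_{n-1}\big]+\Big(\frac1n-a_n\Big)\Gamma U_{n-1}+O(n^{-2}).$$
We bound the bracket by (2) and the next term by the second relation in (1). Since $U_n=O(n^{-\alpha})$, we get
$$y_n=y_{n-1}+a_nf(y_{n-1})+O\big(n^{-1-\alpha}|y_{n-1}|+n^{-1-2\alpha}\big).\tag{8}$$

Now $na_n\to1$ and $f(y_n)=-\Gamma y_n+o(|y_n|)$. Also $I-a_n\Gamma$ has norm $\max_j|1-a_n\lambda_j|=1-(\rho+o(1))/n$. Thus
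$$|y_n|\le\Big(1-\frac{\rho+o(1)}n\Big)|y_{n-1}|+O(n^{-1-2\delta}).$$
For large $n$ the factor is at most $(1-1/n)^\delta$, so $n^\delta|y_n|\le(n-1)^\delta|y_{n-1}|+O(n^{-1-\delta})$. Summing shows that $y_n$, and hence $z_n$, is $O(n^{-\delta})$.

By (1), it follows that $a_n-1/n=O(n^{-1-\delta})$. So $\tau_n$ is well defined, $\tau_n=\ln n+O(n^{-\delta})$, and (5) holds. Moreover, (8) becomes
$$y_n=y_{n-1}+a_nf(y_{n-1})+O(n^{-1-N\delta}).\tag{9}$$

**Step 2: choosing $W$.** For every $w$, the sequence $X_w(\tau_n)$ is $O(n^{-\delta})$ and also satisfies (9). This follows from (5), (6) and the bound on $X_w''$. We show, for $k=1,\dots,N$, that there is $w\in\mathbb R^d$ with
$$\Delta_n:=y_n-X_w(\tau_n)=O(n^{-k\delta}).\tag{10}$$

For $k=1$, take $w=0$. Suppose that (10) holds for some $k<N$. Subtract the two instances of (9) and use (2):
$$\Delta_n=(I-a_n\Gamma)\Delta_{n-1}+O(n^{-1-(k+1)\delta}).$$
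Lemma 2 gives $v$ with $\Delta_n=e^{-\tau_n\Gamma}v+O(n^{-(k+1)\delta})$. Comparing with (10), we see that $e^{-\tau_n\Gamma}v=O(n^{-k\delta})$. Then (7) yields
$$y_n-X_{w+v}(\tau_n)=O(n^{-(k+1)\delta}),$$
which completes the induction.

Let $W$ be the vector obtained for $k=N$. It is measurable, because each $v$ is defined by limits of measurable sequences. We have proved that
$$z_n=X_W(\tau_n)+U_n+O(n^{-N\delta}).$$
If $\operatorname{Re}(m\cdot\lambda)\le1/2$, then $|m|\delta<1/2$, so $|m|<N$. Hence $X_W(\tau_n)$ contains every term of $S_n$. Its finitely many other terms have $\operatorname{Re}(m\cdot\lambda)>1/2$, so they are $O(n^{-1/2-\varepsilon})$ for some deterministic $\varepsilon\in(0,N\delta-1/2)$. ∎

### 5.2 Proof of Theorem 2

When $\rho\ge1/2$, the sum $S_n$ reduces to the terms $W^{(j)}e^{-\lambda_j\tau_n}V_j$ with $j$ critical. So $\Pi S_n=0$ and $S_n=O(n^{-1/2})$ almost surely. Both assertions follow from Theorem 1, Lemma 1 and Slutsky's theorem. ∎

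### 5.3 Proof of Theorem 3

The terms of $S_n$ with $|m|\ge2$ vanish if $h$ is affine. In general they are $o(n^{-\beta})$ for $\beta<2\rho$. By Theorem 1 and Lemma 1, almost surely,
$$z_n^{(j)}=W^{(j)}e^{-\lambda_j\tau_n}+o(n^{-\beta})\qquad\text{for all }j\text{ and all }\beta<r.$$
If $\operatorname{Re}\lambda_j<r$, take $\beta=\operatorname{Re}\lambda_j$ and use $\tau_n-\ln n\to0$. Otherwise the first term is itself $o(n^{-\beta})$. ∎

### 5.4 Proof of Theorem 4

The convergence follows from Theorem 1, Lemma 1 and Slutsky's theorem. Item 1 holds because every $q_m$ vanishes when $h$ is affine.

For item 2, let $m$ occur in $S_n$ with $|m|\ge2$. Then $\sigma<2\rho\le\operatorname{Re}(m\cdot\lambda)\le1/2$, so $m\cdot\lambda$ is not an eigenvalue. By induction $q_m$ is constant, and the polynomial solution of (3) is $(\Gamma-m\cdot\lambda)^{-1}q_m$.

For item 3, the mean value inequality shows that replacing $\tau_n$ by $\ln n$ changes $S_n$ by $O(n^{-\delta}|\tau_n-\ln n|)$. If $\rho>1/4$, choose $\delta>1/4$; the change is then $O(n^{-2\delta})=o(n^{-1/2})$. Under the other hypothesis, $\tau_n-\ln n=O(1/n)$. ∎

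## 6 Examples

Take $d=2$, $\Theta=(\frac12,\frac12)$, $\gamma=1$ and independent fair signs $\eta_n$. Let $z_n=(x_n,\tilde x_n)$, with $z_0=(\frac12,0)$ and
$$x_n=x_{n-1}-\frac\lambda n\,x_{n-1}(1+x_{n-1}),\qquad\tilde x_n=\tilde x_{n-1}+\kappa a_n\Big(\frac{\eta_n}2-\tilde x_{n-1}\Big).$$
Here $0<\lambda\le1/2$, and the steps $a_n\sim1/n$ are deterministic, with $0<\kappa a_n\le1$.

The second coordinate stays in $[-\frac12,\frac12]$. It tends to $0$ almost surely by Kronecker's lemma, since $\sum a_n\eta_n$ converges. The first coordinate is
$$x_n=\frac12\prod_{k\le n}\Big(1-\frac{\lambda(1+x_{k-1})}k\Big),$$
with all factors in $[\frac14,1)$. This gives first $x_n=O(n^{-\lambda})$, and then $n^\lambda x_n\to w>0$.

In each example, Definition 1, (A2), (A3) and (A5) hold with $\Sigma_Y=\operatorname{diag}(0,\kappa^2/4)\ne0$, and $\Theta$ is the only stable zero.

**Example 1 (a critical coordinate without noise).** Let $a_n=1/n$ and $f(x,\tilde x)=(-\lambda x(1+x),-\kappa\tilde x)$, with $\lambda=1/2$. Then $\sqrt n\,x_n\to w>0$, so this coordinate has no centred Gaussian limit. For $\kappa=1$ this contradicts Theorem 2(1) of [S] as printed. For $\kappa=1/4$ it contradicts its Theorem 5, whose centring has no critical coordinate.

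**Example 2 (a cubic term from a quadratic drift).** Keep these $a_n$ and $f$, with $\lambda=\kappa=1/7$. In the first coordinate, (3) reduces to $(k-1)c_k=\sum_{i=1}^{k-1}c_ic_{k-i}$ with $c_1=1$. So every $c_k$ equals $1$, and Theorem 1 gives
$$x_n=wn^{-1/7}+w^2n^{-2/7}+w^3n^{-3/7}+o(n^{-1/2}).$$
The third term is larger than $n^{-1/2}$. It is missing from the centring in [S], because $D^3h=0$.

**Example 3 (the steps matter even for a linear drift).** The sequence $x_n$ of Example 2 also arises from $f(z)=-z/7$ with $a_n=(1+x_{n-1})/n$. Theorem 1 now reads $x_n=we^{-\tau_n/7}+o(n^{-1/2})$. By Example 2, however, $\sqrt n\,(x_n-w_1n^{-1/7}-w_0)$ diverges for all constants $w_0,w_1$. So $\tau_n$ cannot in general be replaced by $\ln n$, or by $\ln n$ plus a constant.

## 7 Discussion

The proof uses only $N$ continuous derivatives of $h$ near $\Theta$. When $\rho>1/4$, and in particular for Theorem 2, we may take $N=2$. Then $X_w(t)=e^{-t\Gamma}w$, and Step 2 is a single application of Lemma 2.

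We have kept the framework of [S], with bounded noise, a diagonalizable Jacobian and $\rho>0$. Zhang's first-order results [Zha16] also cover Jordan blocks and unbounded noise, which we do not treat. Our theorems apply to an unbalanced urn only once (A3) has been verified, and we make no claim about the urn theorems of [S] beyond Section 3.
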